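# ORDER-OPTIMAL ROUNDING OF THE DUAL SUBPROBLEM IN MINIMAX DESIGN OF SPARSE FIR DIGITAL FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Kwan, Zhu, and Liu design sparse FIR filters through nonconvex subproblems, and prove that the dual problem solves a subproblem if no coefficient is tied with a certain threshold. This paper removes that hypothesis. For order $N$ and any number of frequency points, we round an optimal dual solution to a filter whose number of nonzero coefficients is at most the dual value rounded up. The filter is thus at least as sparse as the global optimum of the subproblem. Its errors exceed the tolerances by a factor of at most $1+O(\log N/N)$. A one-coefficient correction meets the tolerances exactly if the current iterate has a relative margin of at least $C/\sqrt N$, for an absolute constant $C$, and the largest weight occurs at frequency $0$ or $\pi$. For a common tolerance and a fixed margin, the duality gap of the subproblem is $O(\sqrt N)$. Examples show that all three orders are optimal when sparsity is measured against the dual value.

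*Index Terms*— FIR digital filter, sparse filter design, minimax, duality gap, pipage rounding.

## 1. INTRODUCTION

Every zero coefficient of an FIR filter saves a multiplier, but minimizing the number of nonzero coefficients under peak-error constraints is a nonconvex problem. Thinning and $l_1$-norm heuristics are studied in [1]. Jiang, Kwan, Zhu, and Liu [2] (see also [3]) replace the constraints, at each iteration, by balls contained in them. Their main result, [2, Proposition 1], recovers a global optimum of this subproblem by thresholding a dual solution, provided that there are no ties. This hypothesis is restrictive. We shall see that, for a given iterate and a common tolerance, it holds in the nontrivial cases for at most $N+1$ values of the tolerance.

Inexact relaxations have since been analyzed for related problems. For sparse ridge regression, an exactness criterion and randomized rounding are given in [4]. For data of rank $d$, the Shapley–Folkman theorem is used in [5] to match the relaxed objective with $d+2$ extra coefficients. Yi and Li [6] reduce this to $d-1$ for ridge regression, prove tightness, and also apply pipage rounding to the relaxation. In filter design, however, the grid usually has more points than the filter has coefficients, and rank bounds are then uninformative. The algorithm of [7] finds superoptimal, nearly feasible solutions, but its running time is exponential in a treewidth that here grows with the grid.

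We use the Fourier structure of the constraints in place of their rank. Ties create slack in every constraint, and that slack pays for most or all of the error made in breaking them. Our tools are known: pipage rounding [8] with a concave estimator [9], Spencer's theorem [10], and classical facts about trigonometric polynomials [11]. The contributions are the three guarantees and their matching lower bounds.

Section 2 develops the algorithm and proves the guarantees. Section 3 constructs the examples, and Section 4 concludes.

## 2. PROPOSED DESIGN ALGORITHM

### 2.1. Problem Formulation

Let $N\ge2$ and $M=N+1$. For $\mathbf h\in\mathbb R^M$, write $\hat h(\omega)=\sum_{n=0}^N h_ne^{-jn\omega}$. No symmetry is imposed on $\mathbf h$. We denote the Euclidean norm by $\|\cdot\|$, the maximum modulus over all frequencies by $\|\cdot\|_\infty$, and the unit coordinate vectors by $\mathbf e_n$.

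For $k=1,\dots,K$, we are given a frequency $\omega_k\in[0,\pi]$, a desired response $D_k\in\mathbb C$, a weight $W_k>0$, and a tolerance $\delta_k>0$. With $E_k(\mathbf h)=W_k(\hat h(\omega_k)-D_k)$, the design problem is

$$\min\|\mathbf h\|_0\quad\text{s.t.}\quad |E_k(\mathbf h)|\le\delta_k,\quad k=1,\dots,K.\tag{1}$$

Let the current iterate $\mathbf h^0$ be feasible to (1). We say that it has *margin* $\varepsilon$ if $|E_k(\mathbf h^0)|\le(1-\varepsilon)\delta_k$ for all $k$. Following [2], define

$$\begin{aligned}s_k(\mathbf h)&=c\|\mathbf h-\mathbf h^0\|^2-W_k^2|\hat h(\omega_k)-\hat h^0(\omega_k)|^2,\\ q_k(\mathbf h)&=|E_k(\mathbf h)|^2+s_k(\mathbf h)-\delta_k^2,\end{aligned}\tag{2}$$

where $c$ is any constant that makes every $s_k$ nonnegative. The smallest such constant is used in [2]. The quadratic form $W_k^2|\hat h(\omega_k)|^2$ has trace $MW_k^2$ and rank at most two, so

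$$c\ge MW_k^2/2\quad\text{for all }k.\tag{3}$$

At $\omega_k\in\{0,\pi\}$ the rank is one. Hence the smallest $c$ equals $M\max_kW_k^2$ whenever the largest weight occurs at $0$ or $\pi$.

Completing the square gives, for suitable constants $u_k$,

$$q_k(\mathbf h)=c\big(\|\mathbf h-\mathbf b_k\|^2-u_k\big),\qquad b_{k,n}=h_n^0-\frac{W_k}{c}\operatorname{Re}\big(\overline{E_k(\mathbf h^0)}e^{-jn\omega_k}\big).\tag{4}$$

The subproblem, which is [2, (12)], is

$$f^*=\min\|\mathbf h\|_0\quad\text{s.t.}\quad q_k(\mathbf h)\le0,\quad k=1,\dots,K.\tag{5}$$

Its feasible set contains $\mathbf h^0$ and lies in that of (1). If $\mathbf 0$ is feasible, it solves (5). If no point is strictly feasible, strict convexity makes $\mathbf h^0$ the only feasible point. We exclude these two trivial cases throughout.

### 2.2. Design Strategy

The algorithm first extracts a fractional sparsity pattern from the dual problem. It then rounds the pattern and, optionally, corrects one coefficient.

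Put $p_k=\|\mathbf b_k\|^2-u_k$. For $\boldsymbol\lambda\ge\mathbf 0$ with $\Lambda=\sum_k\lambda_k>0$, put $\psi_n=(\sum_k\lambda_kb_{k,n})^2/\Lambda$. Coordinatewise minimization gives the dual function of [2]:

$$\begin{aligned}g(\boldsymbol\lambda)&=\min_{\mathbf h}\Big[\|\mathbf h\|_0+\frac1c\sum_k\lambda_kq_k(\mathbf h)\Big]\\&=\mathbf p^T\boldsymbol\lambda-\sum_n\max(0,\psi_n-1).\end{aligned}\tag{6}$$

With $g(\mathbf 0)=0$, this function is upper semicontinuous. By strict feasibility it tends to $-\infty$ as $\Lambda\to\infty$. Its maximum $g^*$ is therefore attained, and weak duality gives $\lceil g^*\rceil\le f^*$. Since $\mathbf 0$ is infeasible, some $p_k$ is positive, and a small multiplier on that constraint shows $g^*>0$.

Fix a maximizer $\boldsymbol\lambda$, necessarily nonzero, and define

$$\boldsymbol\beta=\frac1\Lambda\sum_k\lambda_k\mathbf b_k,\qquad \tau=\Lambda^{-1/2},\qquad \gamma_{k,n}=2\beta_nb_{k,n}-\beta_n^2.\tag{7}$$

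Call $n$ a *tie* if $|\beta_n|=\tau$. The rule of [2] keeps $\beta_n$ when $|\beta_n|>\tau$ and sets the other coefficients to zero. Condition (16) of [2] says that there are no ties.

*Lemma 1:* There is $\mathbf r\in[0,1]^M$, with $r_n=1$ for $|\beta_n|>\tau$ and $r_n=0$ for $|\beta_n|<\tau$, such that

$$\sum_nr_n=g^*,\qquad \sum_nr_n\gamma_{k,n}\ge p_k\quad\text{for all }k.\tag{8}$$

Let $x_n=r_n\beta_n$ and $\sigma=\tau\sqrt{\sum_nr_n(1-r_n)}$. Then

$$|E_k(\mathbf x)|^2+s_k(\mathbf x)+c\sigma^2\le\delta_k^2\quad\text{for all }k.\tag{9}$$

*Proof:* Each $\psi_n$ is convex. At the maximizer it has value $\beta_n^2/\tau^2$ and partial derivatives $\gamma_{k,n}$. The supergradients of $g$ there are the vectors $(p_k-\sum_nr_n\gamma_{k,n})_k$, with $\mathbf r$ of the stated form. By optimality, one of them is nonpositive and orthogonal to $\boldsymbol\lambda$. Orthogonality reads $\mathbf p^T\boldsymbol\lambda=\sum_nr_n\psi_n$, and hence

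$$g^*=\mathbf p^T\boldsymbol\lambda-\sum_nr_n(\psi_n-1)=\sum_nr_n.$$

Finally, $q_k(\mathbf x)/c=p_k-\sum_nr_n\gamma_{k,n}-\sigma^2\le-\sigma^2$, which is (9). ■

The vector $\mathbf r$ is the multiplier vector that appears in the proof in [2]. It can be found from the linear conditions (8).

### 2.3. Rounding Procedure

Let $\mathcal L$ be the list of the $P=128N$ linear forms

$$L(\boldsymbol\xi)=\operatorname{Re}\big[e^{j\pi l/8}\hat\xi(\pi i/(4N))\big],\qquad 0\le i<8N,\quad 0\le l<16.$$

They sum to zero, and every $\boldsymbol\xi\in\mathbb R^M$ satisfies

$$0.96\,\|\hat\xi\|_\infty\le\max_{L\in\mathcal L}L(\boldsymbol\xi).\tag{10}$$

To see this, recall Bernstein's inequality [11]: a trigonometric polynomial $G$ of degree at most $n$ has $\|G'\|_\infty\le n\|G\|_\infty$. Choose $|\zeta|=1$ so that $G(\omega)=\operatorname{Re}[\zeta e^{jN\omega/2}\hat\xi(\omega)]$ has maximum $\|\hat\xi\|_\infty$. As $G$ has degree at most $N$ in $\omega/2$, we get $|G''|\le N^2\|\hat\xi\|_\infty/4$. Some sampling point lies within $\pi/(8N)$ of the maximizer, and there $|\hat\xi|\ge(1-\pi^2/512)\|\hat\xi\|_\infty$. The best phase $l$ retains a further factor of at least $\cos(\pi/16)$, which proves (10).

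We also control one quadratic form, needed in Section 2.4. Put $\boldsymbol\Delta=\mathbf x-\mathbf h^0$, and write $\boldsymbol\Delta=\|\boldsymbol\Delta\|\mathbf d$ with $\|\mathbf d\|=1$. Let $\omega'$ maximize $|\hat\Delta|$ among $\omega_1,\dots,\omega_K$. Set $\omega_*=0$ if $\omega'\le\pi/2$, and $\omega_*=\pi$ otherwise. With $*$ denoting linear convolution, define

$$Q(\boldsymbol\xi)=\tfrac12\big(\|\mathbf d*\boldsymbol\xi\|^2+\hat\xi(\omega_*)^2\big).\tag{11}$$

This form is positive semidefinite, and $Q(\mathbf e_n)=1$.

If $\sigma=0$, take $\mathbf y=\mathbf r$. Otherwise let $\alpha=\sqrt{\ln P/(2\sigma^2)}$, write $\xi_n=(y_n-r_n)\beta_n$, and define

$$\Psi(\mathbf y)=\ln\sum_{L\in\mathcal L}e^{\alpha L(\boldsymbol\xi)}+\frac{\alpha^2}{2}Q(\boldsymbol\xi)+2\alpha^2\tau^2\sum_ny_n(1-y_n).\tag{12}$$

Start from $\mathbf y=\mathbf r$. While two entries $y_m,y_n$ are fractional, intersect the line $\mathbf y+\mathbb R(\mathbf e_m-\mathbf e_n)$ with $[0,1]^M$ and move to the endpoint with smaller $\Psi$. The output is $\tilde h_n=y_n\beta_n$.

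Each step makes another entry integral and updates $O(N)$ numbers. Given $\mathbf r$, $\boldsymbol\beta$, and $\omega_*$, the rounding takes $O(N^2)$ real operations and function evaluations.

*Lemma 2:* Let $\kappa=3\sqrt{\ln(128N)}$. The final $\mathbf y$ and $\boldsymbol\xi=\tilde{\mathbf h}-\mathbf x$ satisfy

$$\|\mathbf y\|_0=\lceil g^*\rceil,\qquad\|\hat\xi\|_\infty\le\kappa\sigma,\qquad Q(\boldsymbol\xi)\le4\sigma^2.\tag{13}$$

*Proof:* The sum of the entries stays equal to $g^*$, and at most one fractional entry remains. This gives the first claim. The others are trivial if $\sigma=0$, so let $\sigma>0$.

Only ties are fractional. During a step, $\boldsymbol\xi$ therefore moves along $\mathbf v=\beta_m\mathbf e_m-\beta_n\mathbf e_n$, where $|L(\mathbf v)|\le2\tau$ and $Q(\mathbf v)\le4\tau^2$. The second derivative of the first term of (12) is $\alpha^2$ times a weighted variance of the numbers $L(\mathbf v)$, so it is at most $4\alpha^2\tau^2$. The second term contributes at most $4\alpha^2\tau^2$, and the third contributes $-8\alpha^2\tau^2$. Thus $\Psi$ is concave on the segment, and no step increases it:

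$$\Psi(\mathbf y)\le\Psi(\mathbf r)=\ln P+2\alpha^2\sigma^2=2\ln P.$$

It follows that $\max_LL(\boldsymbol\xi)\le\sigma\sqrt{8\ln P}$, and (10) gives the second claim. Since the forms sum to zero, Jensen's inequality shows that the first term of (12) is at least $\ln P$. This gives the third claim. ■

*Proposition 1:* For any number of ties, $\|\tilde{\mathbf h}\|_0\le\lceil g^*\rceil\le f^*$ and

$$|E_k(\tilde{\mathbf h})|\le\Big(1+\frac{9\ln(128N)}{N+1}\Big)\delta_k,\qquad k=1,\dots,K.\tag{14}$$

If there is at most one tie, $\tilde{\mathbf h}$ is a global optimum of (5). If there is none, it is the thresholded vector of [2].

*Proof:* The sparsity bound follows from (13). By (13), the Cauchy–Schwarz inequality, (9), and (3),

$$\begin{aligned}|E_k(\tilde{\mathbf h})|&\le|E_k(\mathbf x)|+W_k\kappa\sigma\\&\le\sqrt{|E_k(\mathbf x)|^2+c\sigma^2}\,\sqrt{1+\kappa^2W_k^2/c}\\&\le\delta_k\sqrt{1+2\kappa^2/M}\le\delta_k(1+\kappa^2/M).\end{aligned}$$

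With at most one tie no step is taken. Then $\tilde{\mathbf h}=\mathbf x$, which is feasible to (5) by (9) and hence optimal. Without ties, $\mathbf r$ is the indicator of $|\beta_n|>\tau$. ■

Proposition 1 contains [2, Proposition 1] as the case without ties, and that case is exceptional. Indeed, fix $\mathbf h^0$ and $c$, and vary a common tolerance $\delta_k=\delta$. Decreasing $\delta$ strictly increases $g(\boldsymbol\lambda)$ for every $\boldsymbol\lambda\ne\mathbf 0$, so $g^*$ is strictly decreasing in $\delta$. Without ties, (8) forces $g^*\in\{1,\dots,M\}$. This can happen for at most $M$ values of $\delta$.

### 2.4. Exact Feasibility

The excess in (14) can be removed without another coefficient if $\mathbf h^0$ has a margin. Choose any $n_0$ with $y_{n_0}>0$, and set

$$\mathbf h^+=\tilde{\mathbf h}-\hat\xi(\omega_*)\cos(n_0\omega_*)\,\mathbf e_{n_0}.\tag{15}$$

This vector is real because $\omega_*\in\{0,\pi\}$.

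*Proposition 2:* Suppose that $c\ge M\max_kW_k^2$, which is automatic if the largest weight occurs at $0$ or $\pi$. If $\mathbf h^0$ has margin

$$\varepsilon_N=\frac{20}{\sqrt M}+\frac{4\kappa^2}{M}=\frac{20+o(1)}{\sqrt N},\tag{16}$$

then $\mathbf h^+$ is feasible to (1), and $\|\mathbf h^+\|_0\le\lceil g^*\rceil\le f^*$.

*Proof:* The support of $\mathbf h^+$ lies in that of $\mathbf y$, so only feasibility needs proof. Fix $k$, and put

$$\boldsymbol\chi=\mathbf h^+-\mathbf x,\quad Z=\sqrt M\|\boldsymbol\Delta\|,\quad S=Z^2-|\hat\Delta(\omega_k)|^2,\quad \nu=\min(1,N|\omega_k-\omega_*|).$$

We bound the rounding error from above and $S$ from below, and then compare them.

By (13) and (15), $\hat\chi(\omega_*)=0$ and $\|\hat\chi\|_\infty\le(\kappa+\sqrt8)\sigma\le\sqrt2\kappa\sigma$, where we used $\kappa>7$. The sequence $\mathbf d*\boldsymbol\xi$ has fewer than $2M$ entries, and $|\hat\Delta|\le Z$. The Cauchy–Schwarz inequality therefore gives

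$$\|\hat\Delta\hat\chi\|_\infty\le Z\big(\sqrt2\|\mathbf d*\boldsymbol\xi\|+|\hat\xi(\omega_*)|\big)\le Z\sqrt{6Q(\boldsymbol\xi)}\le5\sigma Z.$$

The trigonometric polynomial $e^{jN\omega}\hat\Delta\hat\chi$ has degree at most $N$ and vanishes at $\omega_*$. By Bernstein's inequality,

$$|\hat\Delta(\omega_k)|\,|\hat\chi(\omega_k)|\le5\sigma Z\nu.\tag{17}$$

Next we show that

$$S\ge\nu^2Z^2/16.\tag{18}$$

Let $\phi=-\omega_k$ if $|\omega_k-\omega_*|\le\pi/2$, and let $\phi=-\omega'$ otherwise. Since $\boldsymbol\Delta$ is real, $|\hat\Delta(\phi)|\ge|\hat\Delta(\omega_k)|$. Let $\theta\in[0,\pi]$ be the distance between $\phi$ and $\omega_k$ modulo $2\pi$. In the first case $\theta=2|\omega_k-\omega_*|$. In the second, $\omega_k+\omega'\in[\pi/2,3\pi/2]$, so $\theta\ge\pi/2$. In both cases $N\theta\ge2\nu$.

The Gram matrix of the Fourier vectors at $\omega_k$ and $\phi$ has largest eigenvalue $M+J$, where

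$$J=\Big|\sum_{n=0}^Ne^{jn\theta}\Big|=\Big|\sum_{n=0}^N\cos\big((n-N/2)\theta\big)\Big|.$$

Hence $2|\hat\Delta(\omega_k)|^2\le(M+J)\|\boldsymbol\Delta\|^2$. If $\theta\le\pi/N$, we use $0\le\cos t\le1-4t^2/\pi^2$ for $|t|\le\pi/2$ to obtain

$$\frac JM\le1-\frac{N(N+2)\theta^2}{3\pi^2}\le1-\frac{\nu^2}{8}.$$

If $\theta>\pi/N$, then $J\le1/\sin(\pi/(2M))\le M/\sqrt2$, and again $J/M\le1-\nu^2/8$. This proves (18). Combined with (17), it gives

$$|\hat\Delta(\omega_k)|\,|\hat\chi(\omega_k)|\le20\sigma\sqrt S.\tag{19}$$

Finally, let $t_k=\delta_k-|E_k(\mathbf x)|\ge0$. It suffices to show that $W_k|\hat\chi(\omega_k)|\le t_k$. From (9) and $c\ge MW_k^2$,

$$2\delta_kt_k\ge s_k(\mathbf x)+c\sigma^2\ge W_k^2(S+M\sigma^2).\tag{20}$$

If $W_k|\hat\Delta(\omega_k)|\ge20\delta_k/\sqrt M$, then (19) and (20) give

$$W_k|\hat\chi(\omega_k)|\le\frac{W_k^2\sigma\sqrt{MS}}{\delta_k}\le\frac{W_k^2(S+M\sigma^2)}{2\delta_k}\le t_k.$$

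Otherwise, the margin gives $t_k\ge\varepsilon_N\delta_k-W_k|\hat\Delta(\omega_k)|\ge4\kappa^2\delta_k/M$. Then, by (20),

$$W_k^2|\hat\chi(\omega_k)|^2\le2\kappa^2W_k^2\sigma^2\le4\kappa^2\delta_kt_k/M\le t_k^2.\qquad■$$

### 2.5. Duality Gap

The filter $\mathbf h^+$ meets the specifications, but it may lie outside the balls of (5). We now bound the cost of staying inside them.

We use Spencer's theorem [10], combined with the passage from hereditary to linear discrepancy [12], in the following form. If a matrix $\mathbf A$ has at most $m$ rows, at most $m$ columns, and entries in $[-1,1]$, then every $\mathbf r$ with entries in $[0,1]$ admits a binary $\mathbf z$ such that all entries of $\mathbf A(\mathbf z-\mathbf r)$ have modulus at most $6\sqrt m$.

*Proposition 3:* Let $\delta=\max_k\delta_k$, and suppose that $\mu=\min_k(\delta_k^2-|E_k(\mathbf h^0)|^2)>0$. Then, for an absolute constant $C$,

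$$f^*-g^*\le C\sqrt N\,\delta^2/\mu.\tag{21}$$

In particular, the gap is at most $C\sqrt N/\varepsilon$ for a common tolerance and margin $\varepsilon>0$.

*Proof:* Put $W=\max_kW_k$, $B=72\sqrt N$, $\rho=192B\delta^2/M$, and $t=\rho/\mu$. Since $\mu\le\delta^2$, it suffices to prove

$$f^*\le g^*+tM+4B+1.\tag{22}$$

This is trivial for $t\ge1$, so let $t<1$. Tighten the constraints of (5) to $q_k\le-\rho$. Then $\mathbf h^0$ remains strictly feasible. Evaluating the Lagrangian at $\mathbf h^0$ gives $g(\boldsymbol\lambda)\le M-\mu\Lambda/c$. The new dual function thus satisfies

$$g(\boldsymbol\lambda)+\rho\Lambda/c\le(1-t)g(\boldsymbol\lambda)+tM\le g^*+tM.$$

Let $\boldsymbol\beta,\tau,\gamma_{k,n},\mathbf r$ now refer to the tightened problem. By (8), $\sum_nr_n\le g^*+tM$. Moreover, for binary $\mathbf z$ and $h_n=z_n\beta_n$,

$$q_k(\mathbf h)=c\Big(p_k-\sum_nz_n\gamma_{k,n}\Big)\le-\rho-c\sum_n(z_n-r_n)\gamma_{k,n}.\tag{23}$$

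Apply the discrepancy theorem with the ties as columns, using the rows $(L(\mathbf e_n)\beta_n/\tau)_n$ for $L\in\mathcal L$ and one row of ones. Keep $z_n=r_n$ elsewhere, and put $\xi_n=(z_n-r_n)\beta_n$. In view of (10),

$$\Big|\sum_n(z_n-r_n)\Big|\le B,\qquad\|\hat\xi\|_\infty\le B\tau.$$

Since $\boldsymbol\beta$ is a convex combination of the centers, (4) implies

$$c\,|(\mathbf b_k-\boldsymbol\beta)^T\mathbf v|\le2W\delta\|\hat v\|_\infty\quad\text{for all }\mathbf v\in\mathbb R^M.\tag{24}$$

At a tie, $\gamma_{k,n}=\tau^2+2\beta_n(b_{k,n}-\beta_n)$. Therefore

$$q_k(\mathbf h)\le-\rho+c\tau^2B+4W\delta\tau B.\tag{25}$$

If $c\tau\le8W\delta$, the last two terms sum to at most $96BW^2\delta^2/c$, which is at most $\rho$ by (3). Then $\mathbf h$ is feasible to (5).

If $c\tau>8W\delta$, then (25) gives $q_k(\mathbf h)\le3c\tau^2B/2$, while (24) with $\mathbf v=\mathbf e_n$ gives $\gamma_{k,n}\ge\tau^2/2$ at every tie. Changing $z_n$ from $0$ to $1$ at $\lceil3B\rceil$ ties therefore makes all $q_k$ nonpositive. If fewer are available, change them all. Then $\mathbf z\ge\mathbf r$, with equality outside the ties, and (23) gives feasibility.

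In each case at most $\sum_nr_n+4B+1$ coefficients are used, which proves (22). ■

## 3. ANALYTICAL EXAMPLES

Three examples give the lower bounds in Table I. All have $W_k=\delta_k=1$ and $c=M$, the value prescribed in [2].

Table I. WORST-CASE BOUNDS

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Relative excess error with $\lceil g^*\rceil$ coefficients | $9\ln(128N)/M$ | $\lfloor\log_9M\rfloor/(32M)$ |
| Margin ensuring no excess, for $c\ge M\max_kW_k^2$ | $(20+o(1))/\sqrt M$ | $1/(8\sqrt M)$, $M$ a multiple of 4 |
| Duality gap at common tolerance and margin $1/2$ | $O(\sqrt M)$ | $\sqrt M/100$, $M$ a power of 2 |

We use a consequence of (6): if a random vector $\mathbf h$ satisfies $\mathbb E\,q_k(\mathbf h)\le0$ for all $k$, then $g^*\le\mathbb E\|\mathbf h\|_0$.

The first and third examples use the grid $\pi i/(3M)$, $0\le i\le3M$. Let $\langle\cdot\rangle$ be the average over its symmetric extension to $6M$ points of the circle. Then $\langle\cos l\omega\rangle=0$ for integers $0<l<6M$.

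*Example 1 (excess error).* Let $M\ge9$, $m=2\lfloor\log_9M\rfloor$, $a=1/(8M)$, and $\eta=m/(64M)$. Let $\mathbf h^0$ equal $-a$ at the indices $3^i-1$, $0\le i<m$, and zero elsewhere. Take $D_k=\hat h^0(\omega_k)-(1-\eta)e^{j\omega_k}$. Choosing $\mathbf 0$ or $2\mathbf h^0$ with equal probability gives $\mathbb E\,q_k\le-\eta+Mma^2=0$. Hence $\lceil g^*\rceil\le m/2$.

Let $\mathbf h$ be any filter with $\|\mathbf h\|_0\le m/2$. At each grid frequency $\omega$, the modulus of its error $E$ is at least

$$A(\omega)=\operatorname{Re}(e^{-j\omega}E)=1-\eta+a\sum_{i<m}\cos3^i\omega+\sum_nh_n\cos(n+1)\omega.$$

For each $n$ in the support of $\mathbf h$, delete from $\{0,\dots,m-1\}$ the position of the leading balanced ternary digit of $n+1$, if present. The remaining set $I$ has at least $m/2$ elements.

Consider the Riesz product $R(\omega)=\prod_{i\in I}(1+\cos3^i\omega)\ge0$, whose degree is less than $M$. Balanced ternary expansions are unique. Thus $\langle R\rangle=1$, and $R$ has no component at any frequency $n+1$ with $h_n\ne0$. Also, $\langle R\cos3^i\omega\rangle$ is $1/2$ for $i\in I$ and $0$ for the other $i<m$. Consequently,

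$$\max_k|E_k(\mathbf h)|\ge\langle AR\rangle\ge1-\eta+\frac{am}4=1+\frac{m}{64M}.$$

*Example 2 (margin).* Let $M$ be a multiple of 4, and use the frequencies $0,\pi/2,\pi$. Put

$$a=\frac1{8M},\quad\varepsilon=\frac1{8\sqrt M},\quad\mathbf w=2a\mathbf e_0+a\mathbf e_1,\quad v_n=\frac{1+(-1)^n+2\sin(\pi n/2)}M.$$

Then $\hat v$ takes the values $1,-j,1$ on the grid, and $M\|\mathbf v\|^2=4$. Take $D_k=\hat w(\omega_k)+(1-a/2)\hat v(\omega_k)$ and $\mathbf h^0=\mathbf w+\varepsilon\mathbf v$. This iterate has margin $\varepsilon$.

Choose $3a\mathbf e_0$ with probability $2/3$ and $3a\mathbf e_1$ otherwise. The mean is $\mathbf w$ and the total variance is $4a^2$, so

$$\mathbb E\,q_k=(1-a/2)^2+3\varepsilon^2-1+4Ma^2=-a/8+a^2/4<0.$$

Thus $\lceil g^*\rceil\le1$. However, every filter feasible to (1) has $\hat h(0)>0$, $\hat h(\pi)>0$, and $\operatorname{Im}\hat h(\pi/2)<0$. A single coefficient of even index violates the third condition, and one of odd index violates one of the first two.

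*Example 3 (duality gap).* Let $M$ be a power of 2, and define $a>0$ by $M^2a^2+a\sqrt{2M}=12$. Let $h_n^0=\pm a$ with the Rudin–Shapiro signs, for which $\|\hat h^0\|_\infty\le a\sqrt{2M}$ [13]. Take $D_k=\hat h^0(\omega_k)-\frac12e^{jM\omega_k}$, so that the margin is $1/2$. For $\mathbf v=\mathbf h-\mathbf h^0$,

$$q_k(\mathbf h)=M\|\mathbf v\|^2+T(\omega_k)-\tfrac34,\qquad T(\omega)=\sum_nv_n\cos(n+M)\omega.$$

Choosing $\mathbf 0$ with probability $1/16$ and $\mathbf h^0$ otherwise shows that $g^*\le15M/16$.

No frequency of $T$ is the sum of two of its frequencies. Hence $\langle T\rangle=\langle T^3\rangle=0$ and $\langle T^2\rangle=\|\mathbf v\|^2/2$. For $\mathbf v\ne\mathbf 0$, the maximum $U$ of $T$ on the grid is positive. Averaging $(T-U)(T+U)^2\le0$ gives $U\ge\|\mathbf v\|/\sqrt2$.

A point feasible to (5) with $l$ zero coefficients has $\|\mathbf v\|\ge a\sqrt l$, and so

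$$Ma^2l+a\sqrt{l/2}\le\frac34=\frac{M^2a^2+a\sqrt{2M}}{16}.$$

If $l\ge M/32$, this and $Ma\le\sqrt{12}$ give

$$\frac M{16}-l\ge\frac{(2-\sqrt2)\sqrt M}{16Ma}\ge\frac{\sqrt M}{100}.$$

If $l<M/32$, the bound $M/16-l\ge\sqrt M/100$ is immediate. Therefore $f^*-g^*\ge\sqrt M/100$.

For large $M$, Proposition 2 applies to this example. The filter $\mathbf h^+$ then meets the specifications with at least $\sqrt M/100-1$ fewer nonzero coefficients than an exact solution of (5).

## 4. CONCLUSIONS

Rounding one optimal dual solution gives a filter at least as sparse as the optimum of the subproblem, whether or not ties occur. The relative excess error is $O(\log N/N)$, and it can be removed under the conditions of Proposition 2. The duality gap is $O(\sqrt N)$ at a common tolerance and a fixed margin. None of these bounds depends on the number of frequency points, and each has optimal order relative to the dual value.

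As in [2, Proposition 1], the results concern one subproblem and an exact dual solution. They do not assert global optimality for (1), or that the margin persists in later iterations. The constants have not been optimized. In particular, $\varepsilon_N<1$ only for orders of about 1100 and above, and Proposition 3 is of asymptotic interest.

## 5. REFERENCES

[1] T. Baran, D. Wei, and A. V. Oppenheim, "Linear programming algorithms for sparse filter design," *IEEE Trans. Signal Process.*, vol. 58, pp. 1605–1617, 2010.

[2] A. Jiang, H. K. Kwan, Y. Zhu, and X. Liu, "Minimax design of sparse FIR digital filters," in *Proc. IEEE ICASSP*, 2012.

[3] A. Jiang, H. K. Kwan, and Y. Zhu, "Peak-error-constrained sparse FIR filter design using iterative SOCP," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, vol. 151, pp. 63–87, 2015.

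[5] A. Askari, A. d'Aspremont, and L. El Ghaoui, "Approximation bounds for sparse programs," arXiv:2102.06742, 2021.

[6] S. Yi and Y. Li, "Relax-and-sparsify approximation algorithms for sparse ridge regression," arXiv:2611.19738, 2026.

[7] D. Bienstock and T. Chen, "Solving convex QPs with structured sparsity under indicator conditions," arXiv:2411.11722, 2024.

[8] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, pp. 307–328, 2004.

[9] N. J. A. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," arXiv:1307.2274, 2013.

[10] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[11] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge, U.K.: Cambridge Univ. Press, 2002.

[12] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, pp. 151–160, 1986.

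[13] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, pp. 855–859, 1959.
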